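# A short proof of the convergence rate and the restricted eigenvalue condition for penalized interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Leng proved that hierarchically penalized least squares estimators in two-way interaction models have $\ell_1$ error of order $s\sqrt{\log p_1/n}$ under the restricted eigenvalue (RE) condition. They also verified that condition for sub-Gaussian main effects. We derive both theorems, with their stated sample sizes and probabilities, from one elementary bound on a single entry of the Gram matrix. The proof is self-contained and uses no covering argument, empirical process theory or general concentration inequality. Their two assumptions on quadratic forms in the main effects are not needed, and the main effects need only be sub-Gaussian coordinate by coordinate.

*Keywords:* convergence rate; Gram matrix; hierarchical penalty; interaction models; restricted eigenvalue condition; truncation

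## 1. Introduction

A regression on $p$ covariates and all their pairwise products has $p_1=p(p+1)/2$ coefficients, which can far exceed the sample size $n$. Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X_i\in R^p$. Let $Z_i\in R^{p_1}$ list the variables $X_{ij}$ and $X_{ij}X_{ik}$, $j<k$, each centered at its expectation. With $\mathbb Z=(Z_1,\dots,Z_n)^T$, the model is
$$
\mathbb Y=\mathbb Z\beta+\varepsilon ,
$$
where $\beta$ has $s$ nonzero entries. Zhao, Rocha and Yu [15], Radchenko and James [9] and Bien, Taylor and Tibshirani [3] estimate $\beta$ with convex penalties that tie each interaction to its two main effects.

Zhao and Leng [14] proved two theorems about these estimators. Their Theorem 2.1 bounds the $\ell_1$ error under the RE condition of Bickel, Ritov and Tsybakov [2]. Their Theorem 3.1 shows that $\mathbb Z$ satisfies this condition with high probability, although its rows need not be sub-Gaussian. Most of the work lies in the second theorem. They bound the tails of $Z_i^Tu$ uniformly over unit vectors $u$, under two additional assumptions (A4) and (A5). They then construct two nets for the RE cone, apply a concentration inequality at each net point, and return to the cone through convex hulls.

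Other routes to the RE condition under heavy tails are known. Oliveira [8] combined a PAC-Bayesian bound with a transfer principle. Lecué and Mendelson [6] used the small-ball method, and van de Geer and Muro [12] used higher-order isotropy conditions. Kuchibhotla and Chakrabortty [5] controlled operator norms of sparse submatrices, and already needed only marginal tail assumptions. These methods give a better dependence on $s$ than [14] or this note, at the cost of more machinery.

The shortest route we know in the literature is to compare the sample and population Gram matrices entry by entry, following van de Geer and Bühlmann [11, Section 10], and then to invoke a general inequality for sub-Weibull sums. Such inequalities are derived in [5] from results of Latała and Adamczak, and by Bakhshizadeh, Maleki and de la Peña [1] through an optimized truncation with two regimes. Yu, Bien and Tibshirani [13] apply an inequality of this kind to products of four covariates.

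We use the entrywise comparison of [11] and make two simplifications. First, the theorems of [14] require only one scale: an error of order $n^{-1/3}$, with failure probability of order $\exp(-n^{1/3})$. At this scale the general inequality can be replaced by a few lines of computation with no parameter to optimize. Second, the same bound controls the column norms, which is all that is required for the noise term. One lemma therefore yields both theorems.

The individual devices are not new. One-sided truncation followed by Markov's inequality is classical; see Nagaev [7] and [1]. The weighted second moment in (A.1) below is the one used by Fan, Grama and Liu [4]. The deterministic part is the Lasso argument of [2], with the penalty inequalities observed in [14]. Our contribution is the reduction to this one bound and the resulting short proof.

Section 2 states the lemma and the error bound, and Section 3 treats the RE condition. Appendix A contains the proofs, and Appendix B verifies two standard moment bounds.

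## 2. Error bounds for penalized estimation in interaction models

Throughout, $p\ge2$ and $s\ge1$. The errors $\varepsilon_i$ are i.i.d., centered and independent of $\mathbb Z$. For a random variable $U$, write
$$
\|U\|_{L^m}=(E|U|^m)^{1/m},\qquad \|U\|_{\psi_2}=\sup_{m\ge1}m^{-1/2}\|U\|_{L^m}.
$$
We always assume that, for positive constants $K_x$ and $K_e$,
$$
\max_{j\le p}\|X_{ij}\|_{\psi_2}\le K_x,\qquad \|\varepsilon_i\|_{\psi_2}\le K_e .
$$
The first condition is weaker than the bound on all linear forms in $X_i$ assumed in [14].

Put $\Sigma_z=E Z_iZ_i^T$ and $\hat\Sigma=\mathbb Z^T\mathbb Z/n$. Let $\lambda_{\min,z}$ be the smallest eigenvalue of $\Sigma_z$, and let $h_0>0$ satisfy $\max_j(\Sigma_z)_{jj}\le h_0^2$. Finally, set
$$
K=\max(K_x,K_x^2),\qquad \kappa=(40eK)^2,\qquad r=n^{1/3}.
$$
The following lemma is the only probabilistic fact about the design that we need.

**Lemma 2.1.** *For all $j,k\le p_1$ and $\sigma\in\{-1,1\}$,*
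$$
P\bigl(\sigma(\hat\Sigma-\Sigma_z)_{jk}>2\kappa/r\bigr)\le 2e^{-r}.
$$

Let $\hat\beta$ be any minimizer of
$$
\frac1{2n}\|\mathbb Y-\mathbb Z\theta\|_2^2+\lambda_nP_e(\theta),
\qquad
P_e(\theta)=\sum_{j=1}^pN_j(\theta)+\sum_{j<k}|\theta_{jk}|,
$$
and let $v=\hat\beta-\beta$. Write $\theta_{j\cdot}$ for the vector of coefficients of the $p-1$ interactions involving variable $j$. The two penalties considered in [14] correspond to
$$
N_j(\theta)=\|(\theta_j,\theta_{j\cdot})\|_q\quad(q>1),
\qquad\text{or}\qquad
N_j(\theta)=\max\{|\theta_j|,\|\theta_{j\cdot}\|_1\}. \tag{2.1}
$$
Let $S$ be the support of $\beta$. For an index set $J$, the vector $\theta_J$ agrees with $\theta$ on $J$ and vanishes elsewhere. Strong hierarchy is the following assumption.

**(A1)** If $\beta_{jk}\ne0$, then $\beta_j\ne0$ and $\beta_k\ne0$.

**RE condition.** For a given $k_0>0$, this requires
$$
M(k_0,s):=\min_{1\le|J|\le s}\ \min_{\substack{\alpha\ne0\\ \|\alpha_{J^c}\|_1\le k_0\|\alpha_J\|_1}}
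\frac{\|\mathbb Z\alpha\|_2}{\sqrt n\,\|\alpha_J\|_2}>0 .
$$

For $\delta\in(0,1]$ and $\eta_0>0$, define
$$
C_{e,\delta}=[(1+\eta_0)/c]^{1/2}K_eh_0(1+\delta),\qquad c=1/512,\qquad C_1=(2\kappa/h_0^2)^3 .
$$

**Theorem 2.1.** *Assume (A1) and $n\ge C_1$. There is an event of probability at least*
$$
(1-2p_1e^{-n^{1/3}})(1-p_1^{-\eta_0}) \tag{2.2}
$$
*on which the following holds for both penalties in (2.1). If $M(7,s)>0$ and $\lambda_n\ge C_{e,\delta}\sqrt{\log p_1/n}$, then*
$$
\|v\|_1\le\lambda_nD(s),\qquad P_e(v)\le3\lambda_nD(s),\qquad\text{where } D(s)=\frac{16s}{M^2(7,s)} .
$$

This contains Theorem 2.1 of [14], where $c$, $C_1$ and $C_K$ are unspecified positive constants. That theorem assumes $n>C_1/\delta$ and gives the probability
$$
q_{1n}q_{2n}=\bigl(1-2p_1e^{-C_K(n\delta)^{1/3}}\bigr)(1-p_1^{-\eta_0}).
$$
For every $C_K\le1$ this is at most (2.2). The bound (2.2) tends to one when $p_1\to\infty$ and $\log p_1=o(n^{1/3})$.

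## 3. Verifying the RE condition

Assumption (A2) of [14] bounds the eigenvalues of $\Sigma_z$ above and below by fixed constants. We use only the lower bound.

**(A2′)** $\lambda_{\min,z}\ge a_1$ for a constant $a_1>0$.

**Theorem 3.1.** (i) *With probability at least $1-4p_1^2e^{-n^{1/3}}$, simultaneously for all $s$ and $k_0$,*
$$
M^2(k_0,s)\ge\lambda_{\min,z}-2\kappa(1+k_0)^2s\,n^{-1/3}. \tag{3.1}
$$

(ii) *Assume (A2′), and put $m_1=16s(1+k_0)^2$ and $C_K=\min(1,a_1/\kappa)$. Let $c_1\ge1$, $0<\tilde C_K<C_K$, $\delta_0=C_K-\tilde C_K$ and $0<\tau\le1$. If*
$$
n>\tau^{-1}\bigl(c_1m_1\tilde C_K^{-1}\log(c_1m_1p_1)\bigr)^3, \tag{3.2}
$$
*then $M^2(k_0,s)\ge\frac78\lambda_{\min,z}$ with probability at least $1-4\exp\bigl(-\delta_0(n\tau)^{1/3}\bigr)$.*

Part (ii) contains Theorem 3.1 of [14]. Their parameter $\epsilon$ is our $\tau$, restricted to a smaller interval. Their sample size requirement is the maximum of three terms, one of which is the right side of (3.2). Our probability is their $\tilde p_{0n}$ with $C_0=2$. Their assumptions (A4) and (A5) play no role.

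**Remark 3.1.** Our $C_K$ depends on $a_1$. The constants in [14] do too, through the proof of their Lemma 3.1, and this cannot be avoided. Take $p=2$ and $X=(g,\omega g)^T$, where $g$ is standard normal and $\omega$ is an independent sign with $P(\omega=-1)=1/n$, $n\ge2$. Sub-Gaussianity, (A4) and (A5) hold uniformly in $n$. Since $\lambda_{\min,z}=2/n$, a value of $\epsilon$ of order $n^{-1/2}$ is admissible in [14], and $n\epsilon\to\infty$. Yet the two main effect columns coincide, so that $M(k_0,2)=0$, with probability tending to $1/e$.

Together, the two theorems give a bound with no hypothesis on the realized design.

**Corollary 3.1.** *Assume (A1), (A2′), $n\ge(256\kappa s/a_1)^3$ and $\lambda_n\ge C_{e,\delta}\sqrt{\log p_1/n}$. Then $\|v\|_1\le32\lambda_ns/a_1$ with probability at least $1-6p_1^2e^{-n^{1/3}}-p_1^{-\eta_0}$.*

## Appendix A: Proofs of the results

### A.1. Proof of Lemma 2.1

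Let $\xi_i=\sigma Z_{ij}Z_{ik}/\kappa$ and $y=|\xi_1|^{1/2}$.

*Step 1: a moment bound.* For integers $m\ge1$, the Cauchy–Schwarz inequality and (B.1) give
$$
Ey^m\le(4Km/\sqrt\kappa)^m=\bigl(m/(10e)\bigr)^m\le m!/10^m .
$$
Hence $Ee^{5y}\le\sum_{m\ge0}2^{-m}=2$. Since $y^4\le e^{4y}-1$,
$$
E\,\xi_1^2e^{|\xi_1|^{1/2}}=E\,y^4e^y\le Ee^{5y}-1\le1 . \tag{A.1}
$$

*Step 2: truncation.* Put $\zeta_i=\min(\xi_i,r^2)$. Then
$$
\zeta_i\le\xi_i,\qquad \zeta_i^2\le\xi_i^2,\qquad \zeta_i/r\le|\xi_i|^{1/2}.
$$
Taylor's formula gives $e^x\le1+x+x^2e^{\max(x,0)}$ for all real $x$. Therefore, by (A.1),
$$
Ee^{\zeta_1/r}\le1+r^{-1}E\xi_1+r^{-2}\le\exp\bigl(r^{-1}E\xi_1+r^{-2}\bigr).
$$
Apply Markov's inequality to $\exp(\sum_i\zeta_i/r)$, and then to the variable in (A.1). As $n=r^3$, we obtain
$$
P\Bigl(\sum_i\zeta_i>nE\xi_1+2r^2\Bigr)\le e^{n/r^2-2r}=e^{-r},
\qquad
P\Bigl(\max_i\xi_i>r^2\Bigr)\le nr^{-4}e^{-r}\le e^{-r}.
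$$
Outside these two events, $\xi_i=\zeta_i$ for all $i$, and $n^{-1}\sum_i\xi_i-E\xi_1\le2r^2/n=2/r$. Multiplying by $\kappa$ gives the lemma. $\square$

### A.2. Proof of Theorem 2.1

*Step 1: the noise.* Let $\mathcal T=\{\max_j\hat\Sigma_{jj}\le2h_0^2\}$. The condition $n\ge C_1$ says that $2\kappa/r\le h_0^2$, so Lemma 2.1 gives $P(\mathcal T)\ge1-2p_1e^{-r}$.

Let $\mathbb Z_j$ be the $j$th column of $\mathbb Z$. On $\mathcal T$, independence and (B.2) give, for all real $t$,
$$
E\bigl(e^{t\mathbb Z_j^T\varepsilon}\mid\mathbb Z\bigr)\le\exp(16nh_0^2K_e^2t^2).
$$
Put $\lambda_0=C_{e,\delta}\sqrt{\log p_1/n}$. Markov's inequality with $t=\pm\lambda_0/(64h_0^2K_e^2)$ and a union bound show that, on $\mathcal T$,
$$
P\bigl(\|\mathbb Z^T\varepsilon/n\|_\infty>\lambda_0/2\mid\mathbb Z\bigr)
\le2p_1\exp\Bigl(-\frac{n\lambda_0^2}{256h_0^2K_e^2}\Bigr)
\le2p_1^{-1-2\eta_0}\le p_1^{-\eta_0}.
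$$
Thus the event $\{\|\mathbb Z^T\varepsilon/n\|_\infty\le\lambda_0/2\}$ has probability at least (2.2). We work on this event from now on.

*Step 2: the penalty.* In both cases of (2.1), $N_j$ is a seminorm, is nondecreasing in the absolute value of each coordinate, and satisfies
$$
|\theta_j|\le N_j(\theta)\le|\theta_j|+\|\theta_{j\cdot}\|_1 .
$$
Each interaction occurs in two of the $N_j$, so $P_e(\theta)\le3\|\theta\|_1$.

Monotonicity gives $N_j(\hat\beta)\ge N_j(\hat\beta_S)$ for every $j$. If $\beta_j=0$, then (A1) gives $N_j(\hat\beta_S)=0$, so in this case $N_j(\hat\beta)\ge N_j(\hat\beta_S)+|\hat\beta_j|$. Summing over $j$ and adding $\sum_{j<k}|\hat\beta_{jk}|$ yields $P_e(\hat\beta)\ge P_e(\hat\beta_S)+\|v_{S^c}\|_1$. Since $\beta=\hat\beta_S-v_S$, the triangle inequality gives
$$
P_e(\beta)-P_e(\hat\beta)\le3\|v_S\|_1-\|v_{S^c}\|_1 . \tag{A.2}
$$

*Step 3: the error.* Compare the objective at $\hat\beta$ and at $\beta$. By Step 1, $\lambda_n\ge\lambda_0$ and (A.2),
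$$
\frac{\|\mathbb Zv\|_2^2}{n}
\le\frac{2v^T\mathbb Z^T\varepsilon}{n}+2\lambda_n\bigl[P_e(\beta)-P_e(\hat\beta)\bigr]
\le\lambda_n\bigl(7\|v_S\|_1-\|v_{S^c}\|_1\bigr). \tag{A.3}
$$
In particular, $\|v_{S^c}\|_1\le7\|v_S\|_1$. Write $x=\|v_S\|_1$ and $M=M(7,s)$. The left side of (A.3) is then at least $M^2\|v_S\|_2^2\ge M^2x^2/s$, and the right side equals $\lambda_n(8x-\|v\|_1)$. Hence
$$
\lambda_n\|v\|_1\le8\lambda_nx-M^2x^2/s\le16\lambda_n^2s/M^2 .
$$
This is the first bound. The second follows from $P_e(v)\le3\|v\|_1$. $\square$

### A.3. Proof of Theorem 3.1

*Step 1: part (i).* By Lemma 2.1 and a union bound, with probability at least $1-4p_1^2e^{-r}$ every entry of $\hat\Sigma-\Sigma_z$ has absolute value at most $2\kappa/r$.

If $|J|\le s$ and $\|\alpha_{J^c}\|_1\le k_0\|\alpha_J\|_1$, then $\|\alpha\|_1^2\le(1+k_0)^2s\|\alpha_J\|_2^2$. On the event just described,
$$
\alpha^T\hat\Sigma\alpha
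\ge\alpha^T\Sigma_z\alpha-\frac{2\kappa}{r}\|\alpha\|_1^2
\ge\Bigl(\lambda_{\min,z}-\frac{2\kappa(1+k_0)^2s}{r}\Bigr)\|\alpha_J\|_2^2 ,
$$
which is (3.1).

*Step 2: part (ii).* Since $m_1\ge16$, condition (3.2) implies
$$
\tilde C_Kr>m_1\log(m_1p_1)\ge\max(m_1,\,2\log p_1).
$$
The term subtracted in (3.1) is therefore $\kappa m_1/(8r)\le\kappa\tilde C_K/8\le a_1/8\le\lambda_{\min,z}/8$. The failure probability is at most
$$
4p_1^2e^{-r}\le4e^{-(1-\tilde C_K)r}\le4\exp\bigl(-\delta_0(n\tau)^{1/3}\bigr). \qquad\square
$$

### A.4. Proof of Corollary 3.1

Since $h_0^2\ge a_1$, the sample size satisfies $n\ge C_1$. Inequality (3.1) gives $M^2(7,s)\ge a_1-128\kappa s/r\ge a_1/2$. Intersect the events of Theorem 2.1 and Theorem 3.1(i). $\square$

## Appendix B: Two moment bounds for sub-Gaussian variables

Both bounds are textbook facts. The first is that, for every coordinate $j\le p_1$ and every $m\ge1$,
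$$
\|Z_{ij}\|_{L^m}\le4Km . \tag{B.1}
$$
Indeed, $\|X_{ia}\|_{L^m}\le K_x\sqrt m$ and $\|X_{ia}X_{ib}\|_{L^m}\le\|X_{ia}\|_{L^{2m}}\|X_{ib}\|_{L^{2m}}\le2K_x^2m$. Centering at most doubles these norms.

For the second, let $\varepsilon'$ be an independent copy of $\varepsilon_1$. Then $E(\varepsilon_1-\varepsilon')^{2m}\le(8K_e^2m)^m$. Jensen's inequality, symmetry and $(2m)!\ge m^m\,m!$ give, for all real $t$,
$$
Ee^{t\varepsilon_1}\le E\cosh\bigl(t(\varepsilon_1-\varepsilon')\bigr)
\le1+\sum_{m\ge1}\frac{(8K_e^2t^2m)^m}{(2m)!}\le e^{8K_e^2t^2}. \tag{B.2}
$$
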